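\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}

\title[Discrete CBO under linear constraints]{Growth Rates of Anisotropic Discrete Consensus-Based Optimization under Random Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Consensus-based optimization, projection, products of random matrices, Lyapunov exponents, sections of convex bodies}

\begin{document}

\begin{abstract}
The Discrete Consensus-Based Optimization (DCBO) method of Byeon, Ha and Won handles convex constraints by projection. Without constraints, an agent with anisotropic noise converges to a stationary best agent when $\E\log|A|<0$, where $A$ is the Gaussian factor that multiplies each coordinate of its displacement. We find what replaces this condition under linear constraints in high dimension. For $m=d^{\beta+o(1)}$ uniformly random equality constraints in $\R^d$, with $1\le m=o(d)$, the almost sure growth factor of the displacement converges in probability, as $d\to\infty$, to $(\E|A|^\alpha)^{1/\alpha}$ with $\alpha=2/(2-\beta)$. We also find the limit when $m/d$ tends to a constant in $(0,1)$. Suppose that $\beta>0$ and that the limit exceeds one. Then, for most constraints in high dimension, a fully anisotropic swarm with distinct initial positions spreads exponentially, for every objective and every number $N\ge2$ of agents. If the sub-level sets are bounded, it also stops improving after finitely many steps. Consequently, the convergence theorem stated for DCBO under $\E\log|A|<0$ holds on all closed convex sets if and only if $\E A^2\le1$.
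\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

We consider the minimization of a Borel function $f:S\to\R$ over a nonempty closed convex set $S\subset\R^d$,
\[
\min_{x\in S}f(x),
\]
by a swarm of $N$ agents that use only values of $f$. Our main example of $S$ is the solution set of $m$ linear equations. We ask how much noise the agents can use and still gather at one point.

In \emph{consensus-based optimization} (CBO) \cite{PTTM}, each agent drifts towards a consensus point and receives noise proportional to its displacement from that point. The anisotropic variant \cite{CJLZ} scales the noise coordinate by coordinate. In the \emph{Discrete CBO} (DCBO) of Byeon, Ha and Won \cite{BHW}, the consensus point $p_n$ is the position of the agent with the least value of $f$, and ties go to the least index. We call this agent the \emph{leader}. An anisotropic agent moves by
\begin{equation}\label{aniso}
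x^i_{n+1}=\mathcal P_S\big(p_n+D^i_n(x^i_n-p_n)\big),\qquad D^i_n=aI+\sigma\,\mathrm{diag}(\eta^i_n).
\end{equation}
Here $\mathcal P_S$ is the Euclidean projection, the $\eta^i_n$ are independent standard normal vectors, $a\in(0,1)$ and $\sigma>0$. In the notation of \cite{BHW}, $a=1-\gamma^1$ and $\sigma=\gamma^2$. The swarm may also contain isotropic agents, which are recalled in Section \ref{sec:2.2}. For a standard normal variable $g$, put
\[
A=a+\sigma g,\qquad \nu_\alpha=(\E|A|^\alpha)^{1/\alpha}\quad(\alpha>0),\qquad \nu_0=\exp\E\log|A|.
\]
The number $\nu_\alpha$ is continuous and strictly increasing in $\alpha\ge0$.

\begin{definition}[Admissible domain]\label{D1}
Given the parameters, $S$ is \emph{admissible} if the following holds for every $f$, every $N$, every assignment of the two types of agents and every initial configuration. Almost surely, either $f(p_n)$ strictly decreases infinitely often, or all agents converge to a common point.
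\end{definition}

Theorem 3.1 of \cite{BHW} states that every closed convex set is admissible when $\nu_0<1$. This is correct for $\R^d$ and for boxes, where the coordinates do not interact. In general, however, the projection passes a small part of each coordinate to the others. We show that this can make the swarm unstable although $\mathcal P_S$ is non-expansive, and we compute the size of the effect.

Let $V_d$ be a uniformly distributed subspace of $\R^d$ of codimension $m=m(d)$, for example the kernel of an $m\times d$ standard Gaussian matrix. We assume
\begin{equation}\label{regime}
m\ge1,\qquad \frac{\log m}{\log d}\to\beta\in[0,1],\qquad \frac md\to\delta\in[0,1),
\end{equation}
so that $\delta>0$ forces $\beta=1$. Define
\[
\alpha_\beta=\frac{2}{2-\beta},\qquad
\Lambda_*=\Big(\E\big|a+\sigma\sqrt{1-\delta}\,g\big|^{\alpha_\beta}\Big)^{1/\alpha_\beta}.
\]
We say that a property holds \emph{for most $V_d$} if its probability tends to one as $d\to\infty$.

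\begin{theorem}[Summary]\label{T1}
In (1)--(3), assume \eqref{regime} and let $S$ be a translate of $V_d$.
\begin{enumerate}
\item Consider an anisotropic agent that starts away from a stationary leader. The almost sure lower and upper exponential growth rates of its displacement converge in probability to $\log\Lambda_*$ as $d\to\infty$.
\item For most $V_d$, the domain $S$ is admissible if $\Lambda_*<1$, and is not admissible if $\Lambda_*>1$.
\item Let $\beta>0$ and $1<\Lambda<\Lambda_*$. For most $V_d$, the following holds for every $N\ge2$, every $f$ and all pairwise distinct initial positions. If all agents are anisotropic, then
\[
\inf_{n\ge0}\ \Lambda^{-n}\max_{i,j}\|x^i_n-x^j_n\|>0\qquad\text{almost surely}.
\]
If $f$ also has bounded sub-level sets, then almost surely $p_n$ is eventually constant and all agents but one escape to infinity.
\item All closed convex sets in all dimensions are admissible if and only if $a^2+\sigma^2\le1$. Otherwise some compact polytope is not admissible. If $\nu_1>1$, the probability simplex is not admissible in any sufficiently large dimension.
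\end{enumerate}
\end{theorem}

The first statement gives the following growth factors per step. The first column is the classical unconstrained value, and the others are limits as $d\to\infty$.
\[
\begin{array}{c|c|c|c|c}
\text{constraints}&0&1\le m\le d^{o(1)}&d^{\beta},\ 0<\beta<1&\delta d,\ 0<\delta<1\\ \hline
\text{growth factor}&\nu_0&\nu_1&\nu_{2/(2-\beta)}&(a^2+(1-\delta)\sigma^2)^{1/2}
\end{array}
\]
A single constraint already replaces the geometric mean of $|A|$ by its arithmetic mean. The exponent $\alpha_\beta$ has a heuristic explanation. Projecting a coordinate vector creates about $d$ new entries of size $\sqrt m/d$, and the sum of their $\alpha$-th powers is large when $\alpha<\alpha_\beta$ and small when $\alpha>\alpha_\beta$.

The paper has two main contributions. The first is the formula for $\Lambda_*$. Its lower bound comes from measuring a vector by its $\ell^\alpha$-distance to $V_d^\perp$. For $1<\alpha<\alpha_\beta$ this quantity is concentrated after a single step, uniformly over the starting vector. The second is statement (3), in which the agents have independent noises and the leader changes, so that the dynamics is nonlinear. We show that no rule for choosing the leader can restore stability. This applies to the parameters $(\gamma^1,\gamma^2)=(0.5,1)$ used in most experiments of \cite{BHW}, for instance when $0<\delta<1/4$.

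Section \ref{sec:2} reviews earlier work, sets up the model and lists the tools we use. Section \ref{sec:3} computes the growth rate around a stationary leader. Section \ref{sec:4} treats the whole swarm and proves Theorem \ref{T1}. Section \ref{sec:5} discusses what is left open.

\medskip
\textbf{Notation and assumptions.} We write $\|x\|_s=(\sum_k|x_k|^s)^{1/s}$ for $s>0$, and $\|x\|=\|x\|_2$. For a random vector $T$, we put $\|T\|_{L^s}=(\E\|T\|_s^s)^{1/s}$. The symbol $\odot$ is the entrywise product, $\eta$ is a standard normal vector, and $D=aI+\sigma\,\mathrm{diag}(\eta)$. For the subspace $V$ under discussion, $P$ is the orthogonal projection onto $V$, $Q=I-P$, and
\[
\theta(V)=\min_kP_{kk},\qquad r_\alpha(V)=\max_{x\in V\setminus\{0\}}\frac{\|x\|}{\|x\|_\alpha}.
\]
We often use $\sum_jP_{jk}^2=P_{kk}$ and the same identity for $Q$. The $\sigma$-algebra $\F_n$ contains the history before the noises of step $n$ are drawn. The subspace and the initial positions are independent of the noises, and we condition on them. The iteration runs without a stopping rule.

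\section{Preliminaries}\label{sec:2}

This section places the problem among known results and introduces the linear recursion behind \eqref{aniso}.

\subsection{Previous results}
Ha, Jin and Kim \cite{HJK1,HJK2} proved consensus under $\nu_2<1$ for unconstrained CBO in which all agents share the same noise. They also observed numerically that this condition is not necessary. Bae et al.\ \cite{Bae} proved that $\nu_2<1$ remains sufficient when that scheme is projected onto any closed convex set. For independent anisotropic noises and no constraints, G\"ottlich, Heieck and Neuenkirch \cite{GHN} give sufficient conditions for exponential stability. Projected and related constrained schemes are analyzed in \cite{BCFHW,BHKR,HST}. The recent works \cite{BRV,FR} study how anisotropic CBO benefits from a separable objective, whereas we are concerned with coupling through the domain.

Condition (3.1a) of \cite{BHW} reads $\inf_{\alpha>0}\E|A|^\alpha<1$, which is equivalent to $\nu_0<1$ and is much weaker than $\nu_2<1$. The proof of Theorem 3.1 there passes to the projected scheme by asserting that $\mathcal P_S$ is non-expansive in each coordinate. This fails already for the line $x_1+x_2=0$, since $(0,0)$ and $(1,0)$ are sent to $(0,0)$ and $(\frac12,-\frac12)$. Our results show that the statement itself has to be changed.

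It is well known that mixing between randomly growing coordinates can raise their growth rate. This appears in models of wealth \cite{BM} and of dispersing populations \cite{ERSS}. Expressions of the form $\alpha^{-1}\log\E|A|^\alpha$ also occur for directed polymers and sparse random matrices \cite{CD,DS}. We are not aware of an earlier computation for mixing by an orthogonal projection, or of the relation $\alpha=2/(2-\beta)$. Both the projection and the multipliers have entries of either sign here, so a lower bound has to exclude cancellations.

\subsection{The model}\label{sec:2.2}
An isotropic agent of DCBO moves by
\[
x^i_{n+1}=\mathcal P_S\big(p_n+(1-\bar\gamma^1)(x^i_n-p_n)+\bar\gamma^2\|x^i_n-p_n\|\eta^i_n/\sqrt d\big).
\]
We always assume $\bar\gamma^1\in(0,1)$ and $0\le\bar\gamma^2\le\bar\gamma^1$, which is condition (3.1b) of \cite{BHW}. The leader does not move, whatever its type, so $f(p_n)$ is non-increasing.

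Let $S$ be a translate of a subspace $V\ne\{0\}$, and suppose that $p_n$ stays at $p$. The displacement $z_n=x^i_n-p$ of an anisotropic agent then satisfies
\begin{equation}\label{linear}
z_{n+1}=PD_nz_n,\qquad z_0\in V,
\end{equation}
where the $D_n$ are independent copies of $D$. Let $\lambda^-(V)$ be the largest and $\lambda^+(V)$ the smallest constant in $[-\infty,\infty]$ such that, for every $z_0\in V\setminus\{0\}$, almost surely
\[
\lambda^-(V)\le\liminf_{n\to\infty}\frac{\log\|z_n\|}{n}\le\limsup_{n\to\infty}\frac{\log\|z_n\|}{n}\le\lambda^+(V).
\]
These are the growth rates meant in Theorem \ref{T1}(1). Suppose that a norm $\Phi$ on $V$ and numbers $s\ne0$, $\Lambda>0$ satisfy
\begin{equation}\label{criterion}
\E\,\Phi(PDz)^s\le\Lambda^s\Phi(z)^s\qquad\text{for all }z\in V\setminus\{0\}.
\end{equation}
Then $(\Lambda^{-n}\Phi(z_n))^s$ is a nonnegative supermartingale, so it is almost surely bounded. Hence $\lambda^+(V)\le\log\Lambda$ if $s>0$, and $\lambda^-(V)\ge\log\Lambda$ if $s<0$.

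The next example shows that projection can reverse the sign of the growth rate in dimension three.

\begin{example}\label{E1}
Let $V=\{z\in\R^3: z_1+z_2+z_3=0\}$, $a=0.5$ and $\sigma=1.75$. Put $c=\exp\E\log|\sigma g|=0.927\ldots$. The variable $(A/\sigma)^2$ is a mixture of $\chi^2_{1+2j}$ variables, with $j$ Poisson of mean $a^2/(2\sigma^2)$. Since $\E\log\chi^2_{k+2}-\E\log\chi^2_k=2/k\le2$, we have $\nu_0\le c\,e^{a^2/(2\sigma^2)}<0.97$.

For a unit vector $z\in V$, the covariance of $G=P(z\odot\eta)$ on $V$ has trace $\frac23$ and determinant $\frac13\sum_{j<k}z_j^2z_k^2=\frac1{12}$. Its eigenvalues are thus $\frac12$ and $\frac16$ for every such $z$. The average of $\frac12\log(s^2\cos^2\phi+t^2\sin^2\phi)$ over $\phi$ is $\log\frac{s+t}2$, so polar coordinates give
\[
\exp\E\log\|\sigma G\|=c\,(2^{-1/2}+6^{-1/2})>1.03.
\]
By Anderson's inequality (see (T2) below), $\E\|az+\sigma G\|^{-s}\le\E\|\sigma G\|^{-s}$. The right side does not depend on $z$ and is less than one for small $s>0$. Therefore $\lambda^-(V)>0$, although $\nu_0<1$.
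\end{example}

\subsection{Tools}
We use the following known facts.
\begin{enumerate}
\item[(T1)] (Hanner \cite{Han}) For $1\le\alpha\le2$,
\[
\|x+y\|_\alpha^\alpha+\|x-y\|_\alpha^\alpha\ge(\|x\|_\alpha+\|y\|_\alpha)^\alpha+\big|\|x\|_\alpha-\|y\|_\alpha\big|^\alpha.
\]
The right side is non-decreasing in $\|x\|_\alpha$ and in $\|y\|_\alpha$.
\item[(T2)] If $F$ is $c$-Lipschitz, then $\mathrm{Var}\,F(\eta)\le c^2$ (Poincar\'e). If $Y$ is a real Gaussian variable with any mean and $q\ge2$, then $\|Y\|_{L^q}^2\le(q-1)\E Y^2$ (hypercontractivity). A centered Gaussian measure of a symmetric convex set does not increase when the set is translated (Anderson \cite{And}).
\item[(T3)] (Marcinkiewicz--Zygmund and Minkowski) For $q\ge2$ and independent centered variables $\xi_k$, $\|\sum_k\xi_k\|_{L^q}^2\le C_q^2\sum_k\|\xi_k\|_{L^q}^2$.
\item[(T4)] (Schur) A nonnegative matrix with column sums at most $c$ and row sums at most $c'$ has norm at most $c^{1/s}(c')^{1-1/s}$ on $\ell^s$, $s\ge1$.
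\item[(T5)] (Lata{\l}a \cite{Lat}) There is a universal $C\ge1$ with the following property. If $G$ has a log-concave law, $K$ is closed, convex and symmetric, and $\Pp[G\in K]\le\frac12$, then $\Pp[G\in tK]\le Ct$ for $0<t\le1$.
\item[(T6)] ($M^*$ bound \cite[Theorem 9.4.2]{Ver}) For a bounded set $K\subset\R^d$ and a universal $C$,
\[
\E\,\mathrm{diam}(K\cap V_d)\le Cm^{-1/2}\,\E\sup_{x\in K}\langle x,\eta\rangle.
\]
\end{enumerate}

\section{Growth around a stationary leader}\label{sec:3}

In this section we compute the limit of $\lambda^\pm(V_d)$. We first give two upper bounds. We then prove a lower bound that is sharp for $\beta>0$, and a different one for $\beta=0$.

\subsection{Upper bounds}

\begin{proposition}\label{P:upper}
For every subspace $V\neq\{0\}$ of $\R^d$ and every $\alpha\in[1,2]$,
\[
e^{\lambda^+(V)}\le\min\Big\{\big(a^2+\sigma^2\max_kP_{kk}\big)^{1/2},\ \nu_\alpha+\sigma d^{1/\alpha-1/2}\sqrt{1-\theta(V)}\Big\}.
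\]
\end{proposition}

\begin{proof}
Let $z\in V$. The first bound follows from \eqref{criterion} and
\[
\E\|PDz\|^2=a^2\|z\|^2+\sigma^2\sum_kP_{kk}z_k^2.
\]
For the second, write $PDz=Dz-\sigma Q(z\odot\eta)$. We have $\|Dz\|_{L^\alpha}=\nu_\alpha\|z\|_\alpha$, and H\"older's inequality gives
\[
\|Q(z\odot\eta)\|_{L^\alpha}\le d^{1/\alpha-1/2}\Big(\sum_kQ_{kk}z_k^2\Big)^{1/2}\le d^{1/\alpha-1/2}\sqrt{1-\theta(V)}\,\|z\|_\alpha .
\]
Now use \eqref{criterion} with $\Phi=\|\cdot\|_\alpha$ and $s=\alpha$.
\end{proof}

\subsection{A one-step lower bound}
Fix $\alpha\in(1,2)$ and put $q=\alpha/(\alpha-1)>2$. For a subspace $W$ of a coordinate space of any dimension, define the seminorm
\[
[x]=[x]_W=\min_{v\in W^\perp}\|x-v\|_\alpha=\max\{\langle x,y\rangle: y\in W,\ \|y\|_q\le1\}.
\]
It is a norm on $W$, and $[Px]=[x]\le\|x\|_\alpha$. For $0<\theta\le1$, with $C_q$ from (T3), set
\[
\mu(\alpha,\theta)=\max\Big\{\frac{a^2+\sigma^2\theta}{\sqrt{(q-1)(a^2+\sigma^2\theta^{2/q})}},\ \big(1-4C_q\sqrt{1-\theta}\,\big)\nu_\alpha\Big\}.
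\]
In the next two lemmas the drift vector $u$ may differ from the vector $z$ that scales the noise. This freedom will be needed when the leader changes.

\begin{lemma}[Growth in mean]\label{L:mean}
Let $\theta(W)\ge\theta>0$. For arbitrary vectors $u,z$, put $F=[au+\sigma z\odot\eta]$ and $L=(\E F^\alpha)^{1/\alpha}$. Then
\[
L\ge\mu(\alpha,\theta)\min\{[u],[z]\}\qquad\text{and}\qquad L\ge\frac{\sigma\theta}{\sqrt{q-1}}\|z\|_\alpha .
\]
\end{lemma}

\begin{proof}
Let $G=au+\sigma z\odot\eta$. By H\"older's inequality, every random vector $T$ with values in $W$ satisfies
\begin{equation}\label{dual}
\E\langle G,T\rangle\le L\,\|T\|_{L^q}.
\end{equation}
We use two choices of $T$.

\smallskip
\emph{Step 1: a Gaussian test vector.} Choose $\tilde y$ with $\|\tilde y\|_q\le1$ and $\langle z,\tilde y\rangle=\|z\|_\alpha$. Put $w_k=\theta/P_{kk}\le1$. For $y\in W$, let
\[
T=ay+\sigma P(\tilde y\odot w\odot\eta).
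\]
Then $\E\langle G,T\rangle=a^2\langle u,y\rangle+\sigma^2\theta\|z\|_\alpha$. By (T2),
\[
\|T_j\|_{L^q}^2\le(q-1)\Big(a^2y_j^2+\sigma^2\sum_kP_{jk}^2w_k^2\tilde y_k^2\Big).
\]
The matrix $(P_{jk}^2w_k^2)$ has column sums $\theta^2/P_{kk}\le\theta$ and row sums at most one. Taking the $\ell^{q/2}$-norm in $j$ and using (T4), we obtain
\[
\|T\|_{L^q}^2\le(q-1)\big(a^2\|y\|_q^2+\sigma^2\theta^{2/q}\big).
\]
With $y=0$, \eqref{dual} gives the second claim. With $\|y\|_q\le1$ and $\langle u,y\rangle=[u]$, it gives the first claim for the first term in $\mu$.

\smallskip
\emph{Step 2: a test vector built from independent coordinates.} We may assume $z\ne0$. Choose a deterministic $v\in W^\perp$ that minimizes $\|G-v\|_{L^\alpha}$, and let $H>0$ be the minimum. Put
\[
U_k=H^{1-\alpha}\,\mathrm{sgn}(G_k-v_k)|G_k-v_k|^{\alpha-1}.
\]
The $U_k$ are independent, $\|U\|_{L^q}=1$ and $\E\langle G-v,U\rangle=H$. The first-order condition for $v$ says that $\E U\in W$. Hence $QU=Q\xi$, where $\xi=U-\E U$ satisfies $\|\xi\|_{L^q}\le2$. By (T3),
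\[
\|(Q\xi)_j\|_{L^q}^2\le C_q^2\sum_kQ_{jk}^2\|\xi_k\|_{L^q}^2 .
\]
The row and column sums of $(Q_{jk}^2)$ are at most $1-\theta$. Thus (T4) gives $\|QU\|_{L^q}\le\varepsilon:=2C_q\sqrt{1-\theta}$. For $T=PU=U-QU$ it follows that
\[
\E\langle G,T\rangle=\E\langle G-v,T\rangle\ge(1-\varepsilon)H,\qquad\|T\|_{L^q}\le1+\varepsilon.
\]
By \eqref{dual}, $L\ge(1-2\varepsilon)H$.

It remains to bound $H$. Since $H^\alpha$ is a sum over coordinates, it does not change when every $\eta_k$ is replaced by the same normal variable $g$. Let $s=\min\{[u],[z]\}$, so that $\|au-v\|_\alpha\ge as$ and $\|z\|_\alpha\ge s$. By the symmetry of $g$ and (T1),
\[
H^\alpha=\E\|au-v+\sigma gz\|_\alpha^\alpha\ge\frac{s^\alpha}2\,\E\Big[(a+\sigma|g|)^\alpha+\big|a-\sigma|g|\big|^\alpha\Big]=(\nu_\alpha s)^\alpha .
\]
This gives the first claim for the second term in $\mu$.
\end{proof}

Growth of a positive moment may be caused by rare events. The next lemma rules this out when $z$ is spread over many coordinates.

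\begin{lemma}[Negative moment]\label{L:neg}
There are $K,r_1>0$, depending only on $\alpha$ and $\theta$, with the following property. In the setting of Lemma \ref{L:mean}, if $z\ne0$ and $\|z\|\le r\|z\|_\alpha$ with $r\le r_1$, then
\[
\E\big((L/F)^{1/2}-1\big)_+\le Kr.
\]
In particular,
\begin{equation}\label{onestep}
\E F^{-1/2}\le(1+Kr)\big(\mu(\alpha,\theta)\min\{[u],[z]\}\big)^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Since $[z\odot h]\le\|z\odot h\|_1\le\|z\|\|h\|$, the variable $F$ is a $\sigma\|z\|$-Lipschitz function of $\eta$. Put $\varepsilon=r\sqrt{q-1}/\theta$. By (T2) and the second bound in Lemma \ref{L:mean}, $\mathrm{Var}\,F\le\varepsilon^2L^2$. As $\E F\le L\le\|F\|_{L^2}\le\E F+\varepsilon L$, we get
\[
\|F/L-1\|_{L^2}\le2\varepsilon,\qquad \Pp[F\le L/2]\le16\varepsilon^2 .
\]
Choose $r_1$ so that $16\varepsilon^2\le\frac12$.

For $x\ge\frac12$ we have $(x^{-1/2}-1)_+\le|x-1|$. So the event $\{F>L/2\}$ contributes at most $2\varepsilon$. On its complement we apply (T5) to the Gaussian vector $G$ and the set $\{x:[x]\le L/2\}$. This gives
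\[
\E\big[(L/(2F))^{1/2};\,F\le L/2\big]\le\int_0^\infty\min\{16\varepsilon^2,Cs^{-2}\}\,ds=8\sqrt C\,\varepsilon .
\]
The first claim follows, and \eqref{onestep} follows from it and Lemma \ref{L:mean}.
\end{proof}

\subsection{Few constraints}
When $\beta=0$, the subspace may contain sparse vectors, and the relevant exponents $\alpha$ lie below one. We then argue over two steps. The first spreads the vector over many coordinates, and the second makes it grow.

We need an elementary small-ball bound. Let $G_k$ be finitely many real Gaussian variables with standard deviations $s_k$, and with arbitrary means and dependence. For $\alpha,t>0$,
\begin{equation}\label{smallball}
\Pp\Big[\sum_k|G_k|^\alpha<\frac{t^\alpha}2\sum_ks_k^\alpha\Big]\le2t .
\end{equation}
Indeed, $\Pp[|G_k|<ts_k]\le t$. By Markov's inequality, the indices with $|G_k|<ts_k$ carry more than half of the sum $\sum_ks_k^\alpha$ with probability at most $2t$.

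\begin{theorem}[Few constraints]\label{T:few}
Consider a sequence of subspaces $V\subset\R^d$, $d\to\infty$, such that $Q_{kk}>0$ for all $k$ and $\kappa:=\max_kQ_{kk}\le d^{-1+o(1)}$. Then $\lambda^\pm(V)\to\log\nu_1$. In particular, this holds for $V=\{z:\sum_kz_k=0\}$.
\end{theorem}

\begin{proof}
Proposition \ref{P:upper} gives $\limsup\lambda^+\le\log\nu_\alpha$ for every $\alpha\in(1,2]$, and hence $\limsup\lambda^+\le\log\nu_1$.

For the lower bound, fix $\alpha\in(0,1)$. Put $b=(1-\alpha)/4$ and $c_0=\E|\sigma g|^\alpha$, and fix $\varepsilon\in(0,c_0/4)$. Below, $d$ is large, so that in particular $\kappa\le\frac14$. Constants do not depend on $d$ or $z$. The codimension is $m=\mathrm{tr}\,Q\le\kappa d=d^{o(1)}$.

Let $J=\{k:Q_{kk}\ge1/(2d)\}$, and write $z_J$ for the restriction of $z$ to $J$. For $v\in V^\perp$ we have $v_k^2\le Q_{kk}\|v\|^2$. Therefore
\begin{equation}\label{flat}
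\|v_J\|^2\ge\tfrac12\|v\|^2,\qquad v_k^2\le2\kappa\|v_J\|^2\qquad(v\in V^\perp).
\end{equation}
Define
\[
\psi(z)=\min_{v\in V^\perp}\|z_J-v_J\|_\alpha^\alpha,\qquad\text{so that}\quad\psi(Pz)=\psi(z)\le d\,\|z_J\|^\alpha .
\]
Call $z$ \emph{spread} if $z_J\ne0$ and $\|z_J\|^\alpha\le d^{-b}\|z_J\|_\alpha^\alpha$.

\smallskip
\emph{Step 1: for $z\in V\setminus\{0\}$, the vector $z'=PDz$ is spread with probability at least $1-3d^{-b}$.}
Put $\rho^2=\sum_jQ_{jj}z_j^2>0$ and $s_k^2=\sum_jQ_{kj}^2z_j^2$. Applying \eqref{flat} to $Q(z\odot\eta)$ and taking expectations gives $\sum_{k\in J}s_k^2\ge\rho^2/2$. Since $Q_{kj}^2\le Q_{kk}Q_{jj}$, we also have $s_k^2\le\kappa\rho^2$. Hence
\[
\sum_{k\in J}s_k^\alpha\ge\tfrac12\kappa^{\alpha/2-1}\rho^\alpha .
\]
The standard deviation of $z'_k$ is at least $\sigma s_k$, because $|P_{kj}|\ge|Q_{kj}|$. By \eqref{smallball}, with probability at least $1-2t$,
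\[
\|z'_J\|_\alpha^\alpha\ge\tfrac14(t\sigma\rho)^\alpha\kappa^{\alpha/2-1}.
\]
In particular, $z'_J\ne0$ almost surely. Next, $z'=Dz-\sigma Q(z\odot\eta)$ and $\|z_J\|^2\le2d\rho^2$, so
\[
\E\|z'_J\|\le\nu_2\|z_J\|+\sigma\rho\le C\sqrt d\,\rho.
\]
Thus $\|z'_J\|\le C\sqrt d\,\rho/t$ with probability at least $1-t$. Take $t=d^{-b}$. On the intersection of the two events,
\[
\frac{\|z'_J\|^\alpha}{\|z'_J\|_\alpha^\alpha}\le Ct^{-2\alpha}d^{\alpha/2}\kappa^{1-\alpha/2}\le d^{2b+\alpha-1+o(1)}\le d^{-b}.
\]

\smallskip
\emph{Step 2: if $z$ is spread, then with probability at least $1-d^{-b}$,}
\begin{equation}\label{gain}
\psi(PDz)\ge e^{y}\psi(z),\qquad\text{where }\ e^y:=(1-2\varepsilon/c_0)\nu_\alpha^\alpha .
\end{equation}
Normalize $\|z_J\|_\alpha=1$, so that $\sum_{k\in J}|z_k|^{2\alpha}\le d^{-b}$. For $v\in V^\perp$, let $F_v=\|(Dz)_J-v_J\|_\alpha^\alpha$. When computing $\E F_v$, we may use the same multiplier $A$ in every coordinate. This gives
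\[
\E F_v=\E\big[|A|^\alpha\|z_J-v_J/A\|_\alpha^\alpha\big]\ge\nu_\alpha^\alpha\psi(z).
\]
Anderson's inequality in each coordinate also gives $\E F_v\ge c_0$. The summands of $F_v$ are independent, and the $k$-th differs from the constant $|v_k|^\alpha$ by at most $|D_{kk}|^\alpha|z_k|^\alpha$. Hoeffding's inequality for sub-Gaussian variables \cite[Theorem 2.6.2]{Ver} therefore yields, uniformly in $v$,
\[
\Pp[F_v<\E F_v-\varepsilon]\le2\exp(-c\varepsilon^2d^{b}).
\]

By \eqref{flat}, $\|v_J-v'_J\|_\alpha^\alpha$ is a metric on $V^\perp$. The map $v\mapsto F_v$ is $1$-Lipschitz for this metric, and a ball of radius $R$ has volume proportional to $R^{m/\alpha}$. Comparing volumes, the ball of radius $2d$ about the origin has an $\varepsilon$-net with at most $(1+4d/\varepsilon)^{m/\alpha}=\exp(d^{o(1)})$ points. By Markov's inequality and a union bound, with probability at least $1-d^{-b}$ we have $F_0\le d$, and $F_v\ge\E F_v-\varepsilon$ at every point of the net. On this event, a minimizer $v$ of $F_v$ satisfies $\|v_J\|_\alpha^\alpha\le F_v+F_0\le2d$. Consequently
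\[
\psi(PDz)=\min_vF_v\ge\max\{\nu_\alpha^\alpha\psi(z),c_0\}-2\varepsilon,
\]
which implies \eqref{gain}.

\smallskip
\emph{Step 3: a bound on the loss in one step.} Let $\Pi$ be the orthogonal projection of $\R^J$ onto the orthogonal complement of $\{v_J:v\in V^\perp\}$. By \eqref{flat}, $\Pi_{kk}\ge1-2\kappa\ge\frac12$. Hence the variances of the coordinates of $\Pi(Dz)_J$ add up to at least $\sigma^2\|z_J\|^2/2$. Also $\psi(PDz)\ge\|\Pi(Dz)_J\|^\alpha$. By \eqref{smallball} with exponent two,
\begin{equation}\label{loss}
\Pp\big[\psi(PDz)<(t\sigma/2)^\alpha\|z_J\|^\alpha\big]\le2t\qquad(t>0).
\end{equation}

\smallskip
\emph{Step 4: iteration.} Let $(z_n)$ solve \eqref{linear} with $z_0\ne0$. By Step 1 and \eqref{loss}, almost surely $\psi(z_n)>0$ for all $n\ge2$. For such $n$, put
\[
Y_n=\Big(y-\log\frac{\psi(z_{n+1})}{\psi(z_n)}\Big)_+ .
\]
From \eqref{loss} and $\psi(z)\le d\|z_J\|^\alpha$ we get $\E[Y_n^2\mid\F_n]\le C\log^2d$. Steps 1 and 2 give $\Pp[Y_n>0\mid\F_{n-1}]\le4d^{-b}$. By the Cauchy--Schwarz inequality,
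\[
\E[Y_n\mid\F_{n-1}]\le Cd^{-b/2}\log d .
\]
The variable $Y_n$ is $\F_{n+1}$-measurable. Along even $n$, and along odd $n$, the variables $Y_n-\E[Y_n\mid\F_{n-1}]$ are thus martingale differences bounded in $L^2$. The strong law of large numbers for martingales gives
\[
\liminf_{n\to\infty}n^{-1}\log\psi(z_n)\ge y-Cd^{-b/2}\log d\qquad\text{almost surely}.
\]
Since $\psi(z)\le d\|z\|^\alpha$, we obtain $\liminf_{d\to\infty}\lambda^-\ge y/\alpha$. Let $\varepsilon\downarrow0$ and then $\alpha\uparrow1$.
\end{proof}

\subsection{Random constraints}
It remains to check that a random subspace has the geometry used above.

\begin{lemma}\label{L:random}
Assume \eqref{regime}.
\begin{enumerate}
\item Almost surely $Q_{kk}>0$ for all $k$. Moreover, $\max_k|Q_{kk}-\delta|\to0$ in probability, and $\max_kQ_{kk}\le C(m+\log d)/d$ for most $V_d$.
\item If $\beta>0$ and $0<\Lambda<\Lambda_*$, there are $\alpha\in(1,2)$ and $\theta_0\in(0,1-\delta)$ such that $\mu(\alpha,\theta_0)>\Lambda$ and $r_\alpha(V_d)\to0$ in probability.
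\end{enumerate}
\end{lemma}

\begin{proof}
Each $Q_{kk}$ has the law of $\sum_{j\le m}\eta_j^2/\sum_{j\le d}\eta_j^2$. Apply the bound $\Pp[|\chi^2_l-l|>2\sqrt{lx}+2x]\le2e^{-x}$ of \cite{LM}, with $x=2\log d$, to the numerator and the denominator. A union bound over $k$ gives (1).

For (2), apply (T6) to the unit ball of $\ell^\alpha$. Since $\E\|\eta\|_q\le\sqrt q\,d^{1/q}$,
\[
\E\,r_\alpha(V_d)\le C\sqrt q\,d^{1-1/\alpha}m^{-1/2}=d^{1/\alpha_\beta-1/\alpha+o(1)} .
\]
This tends to zero for every fixed $\alpha\in(1,\alpha_\beta)$. Now let $\beta<1$, so that $\delta=0$. Choose such an $\alpha$ with $\nu_\alpha>\Lambda$. The second term in $\mu(\alpha,\theta_0)$ exceeds $\Lambda$ when $\theta_0$ is close to one. If $\beta=1$, the first term in $\mu(\alpha,\theta_0)$ tends to $(a^2+(1-\delta)\sigma^2)^{1/2}=\Lambda_*$ as $\alpha\uparrow2$ and $\theta_0\uparrow1-\delta$.
\end{proof}

\begin{theorem}[Growth rate]\label{T:rate}
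Under \eqref{regime}, both $\lambda^-(V_d)$ and $\lambda^+(V_d)$ converge in probability to $\log\Lambda_*$.
\end{theorem}

\begin{proof}
For $\beta=0$, combine Lemma \ref{L:random}(1) with Theorem \ref{T:few}. Assume from now on that $\beta>0$.

If $\beta=1$, the first bound in Proposition \ref{P:upper} tends to $\Lambda_*$ in probability. If $\beta<1$, take $\alpha\in(\alpha_\beta,2]$. For most $V_d$, the second bound is at most $\nu_\alpha+d^{1/\alpha-1/\alpha_\beta+o(1)}$, which tends to $\nu_\alpha$. Letting $\alpha\downarrow\alpha_\beta$ gives the upper bound.

For the lower bound, fix $0<\Lambda<\Lambda_*$ and take $\alpha,\theta_0$ from Lemma \ref{L:random}(2). Choose $r\le r_1$ with $1+Kr\le(\mu(\alpha,\theta_0)/\Lambda)^{1/2}$. Most $V_d$ satisfy $\theta(V_d)\ge\theta_0$ and $r_\alpha(V_d)\le r$. For these, \eqref{onestep} with $W=V_d$ and $u=z$ gives
\[
\E\big([PDz]^{-1/2}\big)\le(\Lambda[z])^{-1/2}\qquad\text{for all }z\in V_d\setminus\{0\}.
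\]
By \eqref{criterion}, $\lambda^-(V_d)\ge\log\Lambda$.
\end{proof}

\section{Loss of a consensus}\label{sec:4}

In this section we allow the leader to change. We first show that the instability of Section \ref{sec:3} persists for every objective when $\beta>0$. We then determine the parameters for which all convex domains are admissible.

\subsection{Divergence for every objective}
The dynamics commutes with translations, so we take $S=V$. In the next theorem the consensus points need not come from an objective at all.

\begin{theorem}[Exponential spreading]\label{T:swarm}
Let $\alpha\in(1,2)$, $0<\theta_0<\theta_1<1$ and $1<\Lambda<\mu(\alpha,\theta_0)$. There are $r_0>0$ and $M_0\in\mathbb N$, independent of $d$, such that the following holds whenever
\begin{equation}\label{good}
\theta(V)\ge\theta_1,\qquad r_\alpha(V)\le r_0 .
\end{equation}
Let $M\ge2$ agents follow \eqref{aniso} on $S=V$, with arbitrary $\F_n$-measurable points $p_n\in V$. Let $\Delta_n=\max_{i,j}\|x^i_n-x^j_n\|$ and suppose that $\Delta_0>0$. Assume either that $M\ge M_0$, or that $p_n\in\{x^1_n,\dots,x^M_n\}$ for all $n$. Then
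\begin{equation}\label{spreading}
\Pp\Big[\inf_{n\ge0}\Lambda^{-n}\Delta_n\le t\Delta_0\Big]\le C\sqrt t\qquad(t>0),
\end{equation}
where $C$ depends only on $V$, $M$ and $\alpha$.
\end{theorem}

\begin{proof}
Write $\mu=\mu(\alpha,\theta_0)$, and take $K,r_1$ from Lemma \ref{L:neg} with $\theta=\theta_0$. Choose first $M_0$ and then $r_0$ so that
\[
\theta_1(1-1/M_0)\ge\theta_0,\qquad\sqrt2\,r_0\le r_1,\qquad1+\sqrt2\,KM_0^2r_0\le(\mu/\Lambda)^{1/2}.
\]
Let $X_n=(x^1_n,\dots,x^M_n)$. We construct a continuous function $\Psi\ge0$ on $V^M$ which is homogeneous of degree one, is invariant under common translations, vanishes only when all agents coincide, and satisfies
\begin{equation}\label{super}
\E\big[\Psi(X_{n+1})^{-1/2}\mid\F_n\big]\le\big(\Lambda\Psi(X_n)\big)^{-1/2}.
\end{equation}
By compactness, such a function is comparable to the diameter. The maximal inequality for the nonnegative supermartingale $(\Lambda^{-n}\Psi(X_n))^{-1/2}$ then gives \eqref{spreading}.

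We condition on $\F_n$, drop the time index, mark the next step by a prime, and put $z^i=x^i-p\in V$.

\smallskip
\emph{Case 1: $M\ge M_0$.} Let
\[
W=\Big\{(y^1,\dots,y^M)\in V^M:\sum_iy^i=0\Big\}\subset\R^{Md},\qquad\Psi(X)=[X]_W .
\]
The diagonal entries of the projection onto $W$ are $(1-1/M)P_{kk}$, so $\theta(W)\ge\theta_0$. The space $W^\perp$ is the sum of $(V^\perp)^M$ and the constant tuples. Hence, for $Z=(z^1,\dots,z^M)$,
\[
\Psi(X)=[Z]_W,\qquad\Psi(X')=[aZ+\sigma Z\odot\eta]_W .
\]
Moreover, $\|Z\|^2\le r_0^2\sum_i\|z^i\|_\alpha^2\le r_0^2\|Z\|_\alpha^2$, because $\alpha\le2$. Thus \eqref{super} follows from \eqref{onestep}.

\smallskip
\emph{Case 2: $M<M_0$ and $p=x^\ell$ for some $\ell$.} Let
\[
\Psi_j(X)=\Big(\sum_{i\ne j}[x^i-x^j]_V^\alpha\Big)^{1/\alpha},\qquad\Psi=\min_j\Psi_j .
\]
For $i\ne j$, put
\[
F_{ij}=[(x^i)'-(x^j)']_V=\big[a(x^i-x^j)+\sigma z^i\odot\eta^i-\sigma z^j\odot\eta^j\big]_V
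\]
and $L_{ij}=(\E F_{ij}^\alpha)^{1/\alpha}$. By Jensen's inequality, deleting either of the two independent noise terms does not increase $L_{ij}$.

Fix $j$. For $i\ne j$, let $\pi(i)=i$ if $i\ne\ell$, and $\pi(i)=j$ if $i=\ell$. Then $\pi$ is a bijection from $\{i:i\ne j\}$ onto $\{i:i\ne\ell\}$. In $F_{ij}$ we keep only the noise of agent $\pi(i)$. With $u=(x^i-x^j)_{i\ne j}$ and $z=(z^{\pi(i)})_{i\ne j}$, this gives
\[
\sum_{i\ne j}L_{ij}^\alpha\ge\E\big([au+\sigma z\odot\eta]_{V^{M-1}}^\alpha\big).
\]
Here we used that $[\cdot]_{V^{M-1}}^\alpha$ is the sum of $[\cdot]_V^\alpha$ over the blocks. Now $[u]_{V^{M-1}}=\Psi_j(X)$ and $[z]_{V^{M-1}}=\Psi_\ell(X)$. Lemma \ref{L:mean} therefore yields
\begin{equation}\label{medoid}
\sum_{i\ne j}L_{ij}^\alpha\ge(\mu\Psi(X))^\alpha\qquad\text{for every }j .
\end{equation}

The vector $z^i\odot\eta^i-z^j\odot\eta^j$ has the law of $\zeta\odot\eta$, where $\zeta_k=((z^i_k)^2+(z^j_k)^2)^{1/2}$. If $\zeta=0$, both agents are at $p$ and $F_{ij}=L_{ij}=0$. We omit such pairs. For the others, $\|\zeta\|^2=\|z^i\|^2+\|z^j\|^2\le2r_0^2\|\zeta\|_\alpha^2$, so Lemma \ref{L:neg} applies with $r=\sqrt2\,r_0$. By \eqref{medoid}, $\Psi(X')\ge\mu\Psi(X)\min_{i\ne j}F_{ij}/L_{ij}$. Hence
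\begin{align*}
\E\,\Psi(X')^{-1/2}&\le(\mu\Psi(X))^{-1/2}\Big(1+\sum_{i\ne j}\E\big((L_{ij}/F_{ij})^{1/2}-1\big)_+\Big)\\
&\le(\mu\Psi(X))^{-1/2}\big(1+\sqrt2\,KM_0^2r_0\big),
\end{align*}
which proves \eqref{super}.
\end{proof}

\begin{remark}
The case $M\ge M_0$ covers mixed DCBO swarms with at least $M_0$ anisotropic agents. It also covers projected CBO with independent anisotropic noises, at least $M_0$ agents and the usual softmin consensus point, at any temperature. In each case, \eqref{spreading} shows that the stopping test $\max_i\|x^i_n-p_n\|<\varepsilon$ is ever met with probability $O(\sqrt\varepsilon)$, for fixed $V$, $M$ and $\Delta_0$.
\end{remark}

One might hope that a swarm which does not gather keeps finding better points. The next theorem shows that it does not.

\begin{theorem}[Neither consensus nor optimization]\label{T:escape}
With the constants of Theorem \ref{T:swarm}, let $V$ satisfy \eqref{good}, and let $f:V\to\R$ be a Borel function with bounded sub-level sets. Run DCBO with $N\ge2$ agents, all anisotropic, from pairwise distinct positions. Almost surely, one agent is the leader from some time on, and $\|x^i_n\|\to\infty$ for every other agent. If $f$ has a unique minimizer and no agent starts there, then almost surely $\lim_nf(p_n)>\min f$.
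\end{theorem}

\begin{proof}
Since $\theta(V)>0$, an agent away from $p_n$ makes a Gaussian move with nonzero covariance, and these moves are conditionally independent. So almost surely the agents remain pairwise distinct, and none of them visits a prescribed point other than an initial position.

All $p_n$ lie in the set $\{f\le f(p_0)\}$, on which $[\cdot]=[\cdot]_V$ is bounded by some $R_0$. The new position $x'$ of an agent at $x$ satisfies
\[
[x']=[au+\sigma z\odot\eta],\qquad u=x+\frac{1-a}{a}\,p_n,\quad z=x-p_n,
\]
and $\min\{[u],[z]\}\ge[x]-R_0/a$. Choose $R>0$ with $\Lambda(R-R_0/a)\ge R$. If $[x]\ge R$, then \eqref{onestep} and the choice of $r_0$ give
\[
\E\big([x']^{-1/2}\mid\F_n\big)\le\big(\Lambda([x]-R_0/a)\big)^{-1/2}\le[x]^{-1/2}.
\]
It follows that $\max\{R,[x^i_n]\}^{-1/2}$ is a bounded supermartingale, so it converges almost surely. Thus each agent either stays bounded or tends to infinity. An agent of the second kind is the leader only finitely often. Hence the set $I$ of bounded agents is nonempty and eventually contains every leader.

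Suppose that $|I|\ge2$ with positive probability. Then there are a deterministic set $I_0$ with $|I_0|\ge2$ and a time $n_0$ such that, with positive probability, $I=I_0$ and all leaders from time $n_0$ on belong to $I_0$. Start an auxiliary swarm from $(x^i_{n_0})_{i\in I_0}$ with the same noises. Let its leader have the index of the true leader when that index lies in $I_0$, and the index $\min I_0$ otherwise. By Theorem \ref{T:swarm}, its diameter tends to infinity almost surely. On the event above, however, it coincides with the bounded agents of the true swarm. This is a contradiction.

Therefore $|I|=1$. The bounded agent is eventually the leader and then stops moving. By the first paragraph, its final position is not a unique minimizer at which no agent started.
\end{proof}

\subsection{Admissible parameters}
We now return to Definition \ref{D1}. Part (1) of the next proposition adapts the mean-square argument of \cite{Bae}. The reduction to a stationary leader is taken from \cite{BHW}.

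\begin{proposition}\label{P:adm}
Let $S$ be a closed convex set whose affine hull is a translate of $V\ne\{0\}$.
\begin{enumerate}
\item If $\nu_2\le1$, then $S$ is admissible.
\item If $S$ is affine and $\lambda^+(V)<0$, then $S$ is admissible.
\item If $\lambda^-(V)>0$, then $S$ is not admissible.
\end{enumerate}
\end{proposition}

\begin{proof}
Once $f(p_n)$ has stopped decreasing, the leader can be replaced only by an agent with a smaller index. So $p_n$ is then eventually constant. By a union over deterministic starting times, (1) and (2) follow if every agent converges almost surely to a consensus point that is frozen at $p\in S$.

The map $\mathcal P_S$ does not increase the distance to $p$. For an isotropic agent, each step multiplies the mean square of this distance by at most $(1-\bar\gamma^1)^2+(\bar\gamma^2)^2<1$, so the agent converges. For an anisotropic agent, (2) is immediate from \eqref{linear}. For (1), note that $\|Dz\|$ is not almost surely constant when $\|z\|=1$, so that $\E\|Dz\|<\nu_2\le1$. By compactness, $\max_{\|z\|=1}\E\|Dz\|<1$. The mean distance therefore decays geometrically, and the agent converges almost surely.

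For (3), take $p$ in the relative interior of $S$ and $f(x)=\|x-p\|^2$. Start agent 1 at $p$ and an anisotropic agent 2 elsewhere, so that $p_n\equiv p$. If $\mathcal P_S(y)$ lies in the relative interior, it equals the projection of $y$ onto the affine hull. Hence every step of agent 2 that ends in the relative interior obeys \eqref{linear}. Since $\lambda^-(V)>0$, solutions of \eqref{linear} with nonzero initial value almost surely never vanish and tend to infinity. So agent 2 almost surely never hits $p$. If it converged to $p$, it would obey \eqref{linear} from some time on, and hence would diverge. Thus convergence has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Statement (1) is Theorem \ref{T:rate}. Statement (2) follows from it and Proposition \ref{P:adm}.

For (3), take $\alpha,\theta_0$ from Lemma \ref{L:random}(2) and any $\theta_1\in(\theta_0,1-\delta)$. Most $V_d$ satisfy \eqref{good}, and this condition does not involve $N$, $f$ or the initial positions. Now apply Theorems \ref{T:swarm} and \ref{T:escape}.

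For (4), recall that $\nu_2^2=a^2+\sigma^2$. Sufficiency is Proposition \ref{P:adm}(1), a single point being trivially admissible. If $a^2+\sigma^2>1$, choose $\delta\in(0,1)$ with $a^2+(1-\delta)\sigma^2>1$. Theorem \ref{T:rate} provides a subspace $V$ with $\lambda^-(V)>0$. By Proposition \ref{P:adm}(3), the polytope $V\cap[-1,1]^d$ is not admissible. The claim on the simplex follows in the same way from Theorem \ref{T:few}.
\end{proof}

\begin{remark}[The parameters of \cite{BHW}]
For $(\gamma^1,\gamma^2)=(0.5,1)$ we have $\nu_0<\nu_1=0.895\ldots<1$ and $\nu_2^2=1.25$. When $\beta=1$, the inequality $\Lambda_*>1$ holds exactly for $\delta<1/4$. When $\beta<1$, it holds exactly when $\beta$ exceeds the root of $\nu_{2/(2-\beta)}=1$, which is numerically about $0.61$. So, as random constraints are added, the domain is first admissible, then not admissible, and then admissible again.

In the middle range, Theorem \ref{T:escape} applies to a strongly convex quadratic with independent initial positions drawn from any atomless law on $S$. Almost surely $p_{n+1}=p_n$ eventually, there is no consensus, and the minimum is not approached. This contradicts the projected case of \cite[Theorem 3.1]{BHW}. It also contradicts the projected case of the consensus criterion \cite[Proposition 3.2]{BHW}, whose hypothesis for anisotropic agents is $\nu_1<1$. Finally, the alternative between consensus and global optimization, stated in \cite[Theorem 3.2]{BHW} for isotropic agents, cannot be extended to projected anisotropic agents under $\nu_1<1$.
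\end{remark}

\section{Conclusion}\label{sec:5}

Under random linear constraints in high dimension, the stability of anisotropic DCBO around a stationary leader is governed by a moment of the noise multiplier. The order of this moment runs from one to two as the number of constraints grows. When $\beta>0$ and the resulting factor exceeds one, no objective and no number of agents prevents a fully anisotropic swarm from spreading. The condition $a^2+\sigma^2\le1$ is therefore the exact limit of the convergence theorem of \cite{BHW} on general convex sets.

We have not proved divergence for every objective when $\beta=0$. In that case we obtain the growth rate and the failure of admissibility. Apart from Example \ref{E1}, our instability results are asymptotic and give no numerical value of the dimension at which they begin. In particular, they do not conflict with the six-asset portfolio experiment in \cite{BHW}. The rate of convergence in Theorem \ref{T:rate}, and the growth rate at points where inequality constraints are active, are not determined here.

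\end{document}
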